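# Max-Weight Attains the Exact Return-Time Thresholds for Throughput Optimality Under Markov Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Neely proved that the Quadratic Lyapunov function based Algorithm (QLA, or MaxWeight) keeps the mean backlog finite when the network state is a countable Markov chain whose return time $T$ has a finite second moment. We ask whether, without that moment, QLA is still stable whenever some policy is. It is not, and neither is any other policy that is not told the transition probabilities. The failure occurs for every return law of infinite variance, already in a lightly loaded $2\times2$ switch. We then find the exact thresholds. If some policy has a finite $p$-th backlog moment, QLA has mean backlog $O(V)$ provided $T$ has a moment of order $1+p/(2p-1)$. Order $1+1/p$ suffices when the rates take finitely many values. Neither order can be lowered by any policy, even one that learns. Finally, we identify the interference graphs that need no moment condition: for QLA they are the disjoint unions of cliques, and for general policies they are the graphs with no induced path or cycle on four vertices.

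**Keywords:** Queueing, Throughput Optimality, Lyapunov analysis, Heavy-tailed return times

## I. Introduction

In this paper, we determine how fast a Markovian network state must regenerate if the network is to be stabilized without statistical knowledge. We use the model of Huang and Neely [1]. In each slot a controller sees the state of a countable Markov chain and picks an action, which fixes a cost, the arrivals and the service. All of these are bounded. The network is *stable* if its time average expected backlog is finite.

QLA [2], [3] is valued because it stabilizes such networks without knowing their statistics. For countable chains, [1] proves stability, and an $[O(1/V),O(V)]$ utility-delay tradeoff, when the return time $T$ to a fixed state has a finite second moment. Without that moment there may be no stable policy at all. One would still expect QLA to be *throughput optimal*, that is, stable whenever some policy is. Weaker properties do hold in great generality, such as rate stability [4] and positive recurrence [5].

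The known negative results do not decide this question. With heavy-tailed i.i.d. batches, MaxWeight can give a light-tailed queue infinite mean delay [6], [7], but the total backlog then has infinite mean under every policy. The instability examples of [8] and [9] concern multihop MaxWeight without backpressure and changing sets of flows, and lie outside the model of [1].

We show that the second moment is exactly the condition for throughput optimality, both for QLA and for the class of all policies that do not know the chain. Less is needed when the best policy does better than a finite mean. The table gives the exact order of the moment of $T$ that guarantees a finite mean backlog.

| Backlog under some policy | Finitely many rates | General rates |
|---|---|---|
| finite mean | $2$ | $2$ |
| finite $p$-th moment | $1+1/p$ | $1+p/(2p-1)$ |
| bounded | $1$ | $3/2$ |

QLA attains every entry. For every return law that lacks the stated moment, there is a network on which no policy can give the guarantee. We prove the same for all higher backlog moments, and we classify the interference graphs on which the obstruction appears.

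Several of our tools have precedents. Sample path comparisons of MaxWeight with an offline schedule appear in [10], [11]. Against an adversary, finite and infinite rate sets are known to behave differently [12], and deterministic bounds for MaxWeight are given in [13], [14]. Our Lemma 2 is a form of the perceptron boundedness theorem [15]. The construction in Theorem 3 randomizes the orthogonal move of vector balancing games [16]. Priority rules for short paths of links are studied in [17]. To our knowledge, the thresholds, their converses and the classification are new.

Sections II and III give the notation and the model. Section IV compares QLA with an offline schedule over one cycle of the chain. Section V proves the performance bounds, and Section VI proves that they are exact.

## II. Notations

For vectors in $\mathbb R^r$, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum of absolute values, and $\preceq$ is the entrywise order. The coordinate vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. We write $\overline{T^\kappa}=\mathbb E\{T^\kappa\}$. The letter $c$ denotes a finite constant that may change from line to line. It never depends on $V$, on time, or on the backlog.

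## III. System Model

### A. The Cost, Traffic, and Service

A *network* has $r$ queues, a countable state space $\mathcal S$ with a distinguished state $s_1$, and an action set $\mathcal X^{(s)}$ for each state $s$. Action $x$ in state $s$ has cost $f(s,x)$. It brings $A_j(s,x)\ge0$ packets to queue $j$ and offers that queue service $\mu_j(s,x)\ge0$. These functions are bounded in magnitude by $\delta$, and $B=\sqrt r\,\delta$.

We call $d=A-\mu$ the *net input*. The network has *finite rates* if $d(s,x)$ takes finitely many values. This holds, for example, when arrivals and service are integers.

### B. Network State

The state $S(t)$ is a Markov chain with transition matrix $P$ and $S(0)=s_1$. We call $P$ *admissible* if it is irreducible and aperiodic, has a stationary distribution $\pi$, and satisfies the slackness condition of [1]: there are $\eta>0$ and vectors $\bar d(s)$ in the convex hull of $\{d(s,x):x\in\mathcal X^{(s)}\}$ with
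$$\sum_s\pi_s\bar d(s)\preceq-\eta\mathbf 1.\tag{1}$$

The visits $0=t_0<t_1<\cdots$ to $s_1$ cut the state sequence into i.i.d. *cycles*. The cycle length $T$ has a law $\nu=(\nu_\ell)$ with finite mean, whose support has greatest common divisor one. We call any such $\nu$ a *return law*. By irreducibility, Assumption 1 of [1] is equivalent to $\overline{T^2}<\infty$. We do not assume it.

A cycle visits $s$ on average $\overline T\pi_s$ times, and $\overline T\ge1$. Hence
$$D:=\sum_{t<T}\bar d(S(t))\quad\text{satisfies}\quad \mathbb E\{D\}\preceq-\eta\mathbf 1,\qquad\|D\|\le BT.\tag{2}$$

### C. Queueing, Stability, and Universal Policies

The backlog starts at $q(0)=0$ and obeys
$$q_j(t+1)=\max[q_j(t)-\mu_j(t),0]+A_j(t).\tag{3}$$
Thus $q(t+1)=q(t)+d(t)+I(t)$, where $I(t)\succeq0$ is the unused service. If $I_j(t)>0$, then $q_j(t+1)\le\delta$. Both $\|d(t)\|$ and $\|q(t+1)-q(t)\|$ are at most $B$. For fixed actions, the backlog is monotone in its initial value.

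A *policy* assigns a possibly random action to every finite history of past states and actions and the current state. A *clairvoyant* policy may also use future states. Define
$$\overline{q^m}(\Pi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\{\|q(t)\|_1^m\},$$
and define the average cost $f^\Pi_{av}$ in the same way. Policy $\Pi$ is *$m$-stable* if $\overline{q^m}(\Pi)<\infty$. It is *$\infty$-stable* if its backlog is almost surely bounded by a constant. Stability in [1] is $1$-stability.

**Definition.** Fix a network and a return law $\nu$. A policy is *$(p,m)$-universal* if it is $m$-stable under every admissible $P$ with return law $\nu$ for which some policy is $p$-stable.

A universal policy may depend on the network and on $\nu$. It sees the Markov state and may learn from its whole history, but it may not depend on $P$. Throughput optimality is the case $p=m=1$. Throughout, $1\le m\le p\le\infty$ and $m<\infty$.

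## IV. QLA and the Single-Cycle Problem

*QLA:* Fix $V\ge1$. In slot $t$, choose an action that minimizes $Vf(S(t),x)+q(t)\cdot d(S(t),x)$.

As in [1], the minimum is assumed to be attained. Ties may be broken by any causal rule. Squaring (3) gives
$$\|q(t+1)\|^2-\|q(t)\|^2\le2B^2+2q(t)\cdot d(t).\tag{4}$$
For every $d'$ in the convex hull of the net inputs available in slot $t$, QLA ensures
$$q(t)\cdot d(t)\le q(t)\cdot d'+2V\delta.\tag{5}$$

Now let $y(t)$ be the backlog produced from $y(0)=0$ by any other actions on the same states, with net inputs $d^*(t)$. Since $d^*(\tau)\preceq y(\tau+1)-y(\tau)$, summation by parts gives
$$\sum_{\tau<t}q(\tau)\cdot d^*(\tau)\le q(t)\cdot y(t)+B\sum_{\tau=1}^t\|y(\tau)\|.\tag{6}$$
For $a\ge1$, convexity gives $\|y(\tau)\|^{a+1}-\|y(\tau-1)\|^{a+1}\le(a+1)B\|y(\tau)\|^a$. Therefore
$$\|y(t)\|^{a+1}\le(a+1)B\sum_{\tau=1}^t\|y(\tau)\|^a.\tag{7}$$

The *single-cycle problem* is to schedule one cycle, known in advance, from empty queues. A *reference schedule* assigns an action sequence to each possible cycle. Its backlog is $y(0),\dots,y(T)$, and we put
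$$b=\max_{t\le T}\|y(t)\|,\qquad Y=\sum_{t=1}^T\|y(t)\|.$$
These are functions of the cycle alone. They satisfy $b\le BT$ and, by (7), $b^2\le2BY$.

**Lemma 1.** *Suppose some policy, possibly clairvoyant, is $p$-stable. If $p<\infty$, there is a reference schedule with*
$$\mathbb E\Big\{\sum_{t=1}^T\|y(t)\|^p\Big\}<\infty,\qquad\mathbb E\{b^{p+1}\}<\infty.$$
*If $p=\infty$, there is one with $b$ bounded. In both cases $\mathbb E\{Y\}<\infty$.*

*Proof.* Let $p<\infty$. For a cycle $\omega$, let $h(\omega)$ be the infimum of $\sum_{t=1}^T\|y(t)\|^p$ over all action sequences, and choose a sequence within $1$ of it. By monotonicity, every policy satisfies
$$\sum_{t=1}^n\|q(t)\|^p\ge\sum_{k:\,t_{k+1}\le n}h(\omega_k),$$
where $\omega_k$ is the $k$-th cycle. The right side divided by $n$ tends almost surely to $\mathbb E\{h\}/\overline T$, even if this value is infinite. Fatou's lemma therefore gives $\mathbb E\{h\}<\infty$. The bound on $b$ follows from (7), and the bound on $Y$ from $\|y\|\le1+\|y\|^p$.

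For $p=\infty$, each possible cycle occurs first with positive probability. The given policy then supplies actions for it that respect the backlog bound. Also $Y\le bT$. ∎

For finite rates we need a geometric fact.

**Lemma 2.** *For every finite set $\mathcal U\subset\mathbb R^r$ there is a constant $K$ with the following property. Let $h>0$. Suppose each increment $z(t+1)-z(t)$ of a sequence is a nonnegative combination of vectors $u\in\mathcal U$ satisfying $u\cdot z(t+1)\le h$. Then $\|z(t)\|^2\le\|z(0)\|^2+K^2h^2$ for all $t$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Run QLA through one cycle from any backlog $q(0)$, and let $Q=\|q(0)\|$. For $0\le t\le T$,*
$$\|q(t)\|\le2b+\sqrt{Q^2+Z},\qquad Z:=(2B^2+4V\delta)T+2BY.\tag{8}$$
*If the network has finite rates, then also*
$$\|q(t)\|\le Q+cV(1+b).\tag{9}$$

*Proof.* Sum (4), and apply (5) and (6) to the reference schedule. This gives $\|q(t)\|^2\le Q^2+Z+2b\|q(t)\|$, which implies (8).

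For (9), put $z=q-y$, and let $I^*$ be the unused service of the reference schedule. Then
$$z(t+1)-z(t)=[d(t)-d^*(t)]+\sum_jI_j(t)e_j+\sum_jI_j^*(t)(-e_j).$$
Let $\mathcal U$ consist of the vectors $\pm e_j$ and all differences of two net inputs. By (5),
$$[d(t)-d^*(t)]\cdot z(t+1)\le2V\delta+2B(B+b)=:h.$$
If $I_j(t)>0$, then $z_j(t+1)\le q_j(t+1)\le\delta\le h$. If $I^*_j(t)>0$, then $-z_j(t+1)\le y_j(t+1)\le h$. Lemma 2 now gives $\|q(t)\|\le b+Q+Kh$. ∎

The bound (9) does not involve the length of the cycle, while (8) does. This is the source of the two columns in the table.

## V. Performance of QLA under Heavy-Tailed Return Times

Define
$$\kappa_1=1+\frac{m}{p+1-m},\qquad\kappa_2=1+\frac{mp}{2p-m}.$$
For $p=\infty$, set $\kappa_1=1$ and $\kappa_2=1+m/2$.

**Theorem 1.** *Let $P$ be admissible, and suppose some policy, possibly clairvoyant, is $p$-stable. Assume that either*

*(i) the network has finite rates and $\overline{T^{\kappa_1}}<\infty$, or*

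*(ii) $\overline{T^{\kappa_2}}<\infty$.*

*Then, for every $V\ge1$ and every $1$-stable policy $\Pi$,*
$$\overline{q^m}(QLA)\le cV^m,\tag{10}$$
$$f^{QLA}_{av}\le f^\Pi_{av}+\frac{B^2+2B\,\overline{q^1}(\Pi)}{V}.\tag{11}$$
*In particular, QLA is $(p,m)$-universal under (i) or (ii).*

With $m=1$, QLA comes within $O(1/V)$ of the cost of any given stable policy, with backlog $O(V)$. The substance of the theorem is (10). The cost bound is a routine comparison in the spirit of [10], [11].

The exponent in (ii) is determined by
$$\frac2m=\frac1p+\frac1{\kappa_2-1}.$$
So the backlog moment guaranteed by QLA is the harmonic mean of the competitor's moment $p$ and the number $\kappa_2-1$ supplied by the chain.

*Proof.* (Theorem 1) Fix the reference schedule of Lemma 1.

(Part A: Growth within a cycle) Put $R=1+b$ in case (i) and $R=\sqrt{T+Y}$ in case (ii). Then $R\ge1$. Lemma 3 and $b^2\le2BY$ give
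$$\|q(t)\|\le Q+cVR,\qquad0\le t\le T.\tag{12}$$
We claim that
$$\mathbb E\{TR^m\}<\infty.\tag{13}$$
For $p=\infty$, this follows because $b$ is bounded and $Y\le bT$. Let $p<\infty$. In case (i), it follows from Hölder's inequality, since $1/\kappa_1+m/(p+1)=1$.

In case (ii), let $W=1+Y/T$. Jensen's inequality gives $TW^p\le\sum_{t=1}^T(1+\|y(t)\|)^p$, which has finite mean. By Hölder's inequality,
$$\mathbb E\{TR^m\}=\mathbb E\{T^{1+m/2}W^{m/2}\}\le\big(\mathbb E\{TW^p\}\big)^{\frac m{2p}}\big(\overline{T^{\kappa_2}}\big)^{1-\frac m{2p}}<\infty.$$

(Part B: Drift over a cycle) Following [1], we compute the drift between visits to $s_1$. We compare QLA with the slack vectors (1) on short cycles, and with the reference schedule on long ones. The comparison (5) holds on every sample path, so this choice may depend on $T$.

Choose $N$ with $3B\,\mathbb E\{T1_{T>N}\}\le\eta/2$. Condition on the history before a cycle, and number its slots from $0$. Put
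$$Q'=\|q(T)\|,\qquad\Delta=\max[Q'-Q,-BN].$$

Suppose $Q>0$. If $T\le N$, then $\Delta=Q'-Q\le(Q'^2-Q^2)/(2Q)$. Sum (4) and (5) with $d'=\bar d(S(t))$, and use $\|q(t)-q(0)\|\le BN$. This gives
$$Q\Delta\le q(0)\cdot D+cV.$$
If $T>N$, then (8) and $b\le BT$ give
$$Q\Delta\le2BTQ+Z/2.$$
Lemma 1 implies $\mathbb E\{Z\}\le cV$. Combining the two cases with (2), we get
$$Q\,\mathbb E\{\Delta\}\le-\eta Q+3BQ\,\mathbb E\{T1_{T>N}\}+cV\le-\frac\eta2Q+cV.\tag{14}$$
This also holds when $Q=0$.

By (12) and $Q'-Q\le BT$, we have $|\Delta|\le c\min[VR,T]$. Hence (13) yields
$$\mathbb E\{\Delta^2\}\le cV,\qquad\mathbb E\{|\Delta|^{m+1}\}\le cV^m.\tag{15}$$
Since $0\le Q'\le Q+\Delta$, Taylor's formula gives
$$Q'^{\,m+1}\le Q^{m+1}+(m+1)Q^m\Delta+c\big(Q^{m-1}\Delta^2+|\Delta|^{m+1}\big).$$
Taking expectations, and using (14), (15) and Young's inequality,
$$\mathbb E\{Q'^{\,m+1}\}-Q^{m+1}\le-\eta Q^m+cVQ^{m-1}+cV^m\le-\frac\eta2Q^m+cV^m.\tag{16}$$

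(Part C: Proof of Backlog) Let $Q_k=\|q(t_k)\|$, and let $T_k,R_k$ be the values of $T,R$ in cycle $k$. By (16) and induction, each $\mathbb E\{Q_k^{m+1}\}$ is finite. Summing (16) then gives
$$\sum_{k<n}\mathbb E\{Q_k^m\}\le cnV^m.$$
We have $t_n\ge n$, and $T_k$ is independent of $Q_k$. So (12) and (13) imply
$$\sum_{t<n}\mathbb E\{\|q(t)\|^m\}\le\sum_{k<n}\mathbb E\{T_k(Q_k+cVR_k)^m\}\le cnV^m.$$
This proves (10).

(Part D: Proof of Utility) Let $y$ now denote the backlog of $\Pi$ over the whole time axis. The definition of QLA, (4) and (6) give
$$V\sum_{t<n}[f^{QLA}(t)-f^\Pi(t)]\le nB^2+B\sum_{t=1}^n\|y(t)\|+q(n)\cdot y(n)-\tfrac12\|q(n)\|^2.$$
The last two terms sum to at most $\frac12\|y(n)\|^2$, which is at most $B\sum_{t=1}^n\|y(t)\|$ by (7). Taking expectations, dividing by $nV$ and letting $n\to\infty$ proves (11). ∎

## VI. Limits of Control without Statistical Knowledge

Let $G$ be an interference graph whose vertices are the $r$ links. In a *$G$-network*, an action is an independent set of $G$, and each chosen link is offered one unit of service. Arrivals are bounded integers determined by the state, and the cost is zero. Such a network has finite rates, and QLA is the classical MaxWeight rule. We write $P_4$ and $C_4$ for the path and the cycle on four vertices.

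**Theorem 2.** *Let $p<\infty$, and let $\nu$ be any return law.*

*(a) If $G$ is a disjoint union of cliques, QLA is $(p,m)$-universal on every $G$-network. For any other $G$, this holds if and only if $\overline{T^{\kappa_1}}<\infty$.*

*(b) If $G$ has no induced $P_4$ or $C_4$, a fixed priority rule is $(p,m)$-universal on every $G$-network. For any other $G$, every $G$-network has a $(p,m)$-universal policy if and only if $\overline{T^{\kappa_1}}<\infty$.*

**Theorem 3.** *Let $p\le\infty$, and let $\nu$ be any return law with $\overline{T^{\kappa_2}}=\infty$. There is a network with three queues, zero cost and at most two actions per state that has no $(p,m)$-universal policy.*

The interference graph of the $2\times2$ switch is $C_4$, so the case $p=m=1$ of Theorem 2 gives the statement in the abstract. In all the counterexamples, the load can be arbitrarily small, and the competing policy is a deterministic function of the current state. We do not know whether two queues suffice in Theorem 3.

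To prove the converses, we describe cycles by words. A *mode* is a finite action set together with its arrival and service vectors, all bounded by $\delta$. For each length $\ell$ with $\nu_\ell>0$, we will specify a finite set $\mathcal W_\ell$ of *words* $(w_0,\dots,w_{\ell-1})$ whose letters are modes. The first letter is always a fixed *idle* mode with no arrivals. The next lemma shows that learning does not help against such words.

**Lemma 4.** *Let $\gamma_\ell\ge0$ satisfy $\sum_\ell\nu_\ell\gamma_\ell=\infty$. Suppose that every randomized controller that knows $\ell$, starts empty, and sees a uniform word of $\mathcal W_\ell$ one letter per slot has*
$$\mathbb E\Big\{\sum_{t<\ell}\|q(t)\|_1^m\Big\}\ge\gamma_\ell.$$
*Then there are a network built from these modes and a family $\mathcal P$ of irreducible aperiodic transition matrices with return law $\nu$ such that:*

*(a) Under each $P\in\mathcal P$, a cycle of length $\ell$ spells a uniform word of $\mathcal W_\ell$. Given $P$, each state other than $s_1$ determines the word and the position in it.*

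*(b) Every policy fails to be $m$-stable under some $P\in\mathcal P$.*

*Proof.* See Appendix B. ∎

The constructions below share three features. First, when $\overline{T^\kappa}=\infty$, we put $\Sigma_\ell=1+\sum_{k\le\ell}\nu_kk^\kappa$. The Abel–Dini theorem [18] states that
$$\sum_\ell\nu_\ell\,\ell^\kappa\,\Sigma_\ell^{-a}\quad\text{diverges for }a=1\text{ and converges for }a>1.\tag{17}$$

Second, each construction uses positive integers $b_\ell=o(\ell)$. Given $0<\epsilon<1/r$, choose $\ell_0\ge8$ such that $b_\ell\le\ell/8$ for $\ell\ge\ell_0$ and $\mathbb E\{T1_{T\ge\ell_0}\}\le\epsilon$. Words shorter than $\ell_0$ are entirely idle, with $\gamma_\ell=0$. The non-idle states then have stationary probability at most $\epsilon$.

Third, each word has an *informed schedule* that starts and ends with empty queues. If the state determines the word and the position, these schedules form a policy. At most $n$ cycles start in $n$ slots, so this policy is $p$-stable whenever its sum of $\|y(t)\|_1^p$ over a cycle has finite mean.

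*Proof.* (Theorem 2) The moment condition is sufficient in both (a) and (b) by Theorem 1.

(Part A: Graphs that need no moment) By Wolk's theorem [19], a finite graph has no induced $P_4$ or $C_4$ exactly when its vertices can be arranged in a rooted forest so that two vertices are adjacent if and only if one is an ancestor of the other.

On such a graph, serve each nonempty link whose proper ancestors are all empty. The served links form an independent set. Fix a path from a root to a leaf, and let $X(t)$ and $a(t)$ be its total backlog and arrivals. Then
$$X(t+1)=\max[X(t)-1,0]+a(t).$$
The path is a clique, so any other policy satisfies this relation with "$\ge$". By induction, the priority rule minimizes $X(t)$ at all times. At most $r$ such paths cover the graph. Hence the total backlog of the rule never exceeds $r$ times that of any other policy, and the rule is universal.

On a disjoint union of cliques, QLA serves one packet from each nonempty clique, and the same argument applies.

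(Part B: Failure of QLA) Suppose $\overline{T^{\kappa_1}}=\infty$. Take $\kappa=\kappa_1$ in (17), and put
$$b_\ell=\big\lceil\ell^{1/(p+1-m)}\,\Sigma_\ell^{-1/m}\big\rceil.$$
Then $b_\ell=o(\ell)$, because $m\le p$ and $\Sigma_\ell\to\infty$. Moreover,
$$\ell b_\ell^m\ge\ell^{\kappa_1}\Sigma_\ell^{-1},\qquad b_\ell^{p+1}\le c\big(1+\ell^{\kappa_1}\Sigma_\ell^{-(p+1)/m}\big).$$
By (17),
$$\sum_\ell\nu_\ell\,\ell b_\ell^m=\infty,\qquad\sum_\ell\nu_\ell b_\ell^{p+1}<\infty.\tag{18}$$

A graph that is not a disjoint union of cliques has an induced path $1-2-3$. For $\ell\ge\ell_0$, write $b=b_\ell$ and define the word $w^+$ as follows:

- In slots $1,\dots,b$, links 2 and 3 each receive one packet per slot. We call this the burst.
- In slots $b+1,\dots,\ell-3$, link 1 receives one packet per slot.
- There are no other arrivals.

The informed schedule serves $\{2\}$ during the burst, $\{1,3\}$ in slots $b+1,\dots,\ell-2$, and $\{2\}$ in slot $\ell-1$. Links 1 and 2 never hold more than one packet each. Link 3 holds at most $b$ packets and is empty from time $2b+1$. All queues end empty, and
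$$\sum_{t<\ell}\|y(t)\|_1^p\le c(\ell+b^{p+1}).$$
This has finite mean by (18).

Links 1 and 2 conflict, so under any policy their total backlog cannot fall while link 1 receives a packet in every slot. Thus
$$q_1(t)+q_2(t)\ge q_2(b+1),\qquad b+1\le t\le\ell-2.\tag{19}$$
This range contains at least $\ell/2$ slots.

Use the chain that draws $\ell$ from $\nu$ at $s_1$ and then spells the word of length $\ell$ through the states $(\ell,1),\dots,(\ell,\ell-1)$. Serving one uniformly chosen link gives (1) with $\eta=1/r-\epsilon$. So the chain is admissible, and it has a $p$-stable policy.

Now consider QLA during a burst, whatever backlog earlier cycles have left. Links other than 1, 2 and 3 are always empty, so link 2 is served only if $q_2\ge q_3$. Neither $q_2$ nor $q_3$ decreases, and each grows by one when its link is not served.

Suppose link 2 is served $k$ times in the burst. Then $q_2(b+1)\ge b-k$. If $k\ge1$, then $q_2\ge q_3\ge k-1$ at the last of those services. Also $q_2(b+1)\ge1$. Therefore
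$$q_2(b+1)\ge\max[1,(b-1)/2]\ge b/3.$$
By (19), the cycle contributes at least $(\ell/2)(b_\ell/3)^m$ to $\sum_t\|q(t)\|_1^m$. This has infinite mean by (18). The strong law and Fatou's lemma, used as in Lemma 1, show that QLA is not $m$-stable.

(Part C: Failure of every policy) An induced $P_4$ or $C_4$ provides links $1-2-3-4$ in which consecutive links conflict, while $\{1,3\}$ and $\{2,4\}$ are independent. Keep $b_\ell$ and $w^+$ from Part B. Let $w^-$ be the mirror image of $w^+$, in which the packets after the burst go to link 4. Its informed schedule is the mirror image too. Put $\mathcal W_\ell=\{w^+,w^-\}$.

The burst brings $2b$ packets, and at most $b$ of them are served during it. So link 2 or link 3 ends the burst with at least $b/2$ packets. The two words agree until then. With probability at least $1/2$, the word therefore goes on to load the outer neighbor of such a link. By (19) and its mirror image, the hypothesis of Lemma 4 holds with
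$$\gamma_\ell=(\ell/4)(b_\ell/2)^m.$$
The series $\sum_\ell\nu_\ell\gamma_\ell$ diverges by (18). As in Part B, every $P\in\mathcal P$ is admissible and, by Lemma 4(a), has a $p$-stable policy. Lemma 4(b) shows that no policy is universal. ∎

*Proof.* (Theorem 3) Let $H=\{z\in\mathbb R^3:z\cdot\mathbf 1=0\}$. For $v\in H$ with $\|v\|\le1$, we use the following modes, all bounded by $\delta=2$:

- *Idle:* $A=0$ and $\mu=\mathbf 1$.
- *Forced $v$:* $A=\mathbf 1$ and $\mu=\mathbf 1-v$, so $d=v$.
- *Choice $v$:* $A=\mathbf 1$, and the controller picks $\mu=\mathbf 1-v$ or $\mu=\mathbf 1+v$.

Take $\kappa=\kappa_2$ in (17), and put
$$b_\ell=\big\lceil\ell^{m/(2p-m)}\,\Sigma_\ell^{-2/m}\big\rceil.$$
Then $b_\ell=o(\ell)$, and $b_\ell=1$ when $p=\infty$. We have $\ell(\ell b_\ell)^{m/2}\ge\ell^{\kappa_2}\Sigma_\ell^{-1}$. For $p<\infty$, we also have $\ell b_\ell^p\le c(\ell+\ell^{\kappa_2}\Sigma_\ell^{-2p/m})$. Thus
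$$\sum_\ell\nu_\ell\,\ell(\ell b_\ell)^{m/2}=\infty,\qquad\sum_\ell\nu_\ell\,\ell b_\ell^p<\infty\ \text{ if }p<\infty.\tag{20}$$

(Part A: The words) For $\ell\ge\ell_0$, put $b=b_\ell$, $J=\lfloor\ell/(4b)\rfloor$ and $\theta=J^{-1/2}$. There is one word for each sequence of signs $\sigma_0,\dots,\sigma_{J-1}\in\{\pm1\}$.

Fix an orthonormal basis $(u_0,v_0)$ of $H$. Obtain $(u_{i+1},v_{i+1})$ by rotating $(u_i,v_i)$ through the angle $\sigma_i\theta$, so that
$$u_{i+1}=u_i\cos\theta+\sigma_iv_i\sin\theta.$$
After its first idle slot, the word has $J$ rounds. Round $i$ consists of $b$ slots of *choice $v_i$*, followed by $b$ slots of *forced $\sigma_iv_i$*. The word continues with *forced $0$* through slot $\ell-b-2$, and ends with $b+1$ idle slots.

Every net input has entries at most $1$, and idle slots have $d=-\mathbf 1$. So (1) holds with $\eta=1-2\epsilon$.

(Part B: The informed schedule) In the choice slots of round $i$, pick $d=-\sigma_iv_i$. The net input $z(t)$ accumulated over slots $1,\dots,t-1$ then has norm at most $b$ until the final idle slots, and it is zero after each round.

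In non-idle slots, (3) reads $y_j(t+1)=\max[y_j(t)+d_j(t),1]$. Hence, until the final idle slots,
$$y_j(t)\le1+\max_{1\le\tau\le t}[z_j(t)-z_j(\tau)].$$
This is at most $1+2b$, and at most $1+b$ after the last round. The final idle slots therefore empty the queues. By (20), the informed policy is $p$-stable. When $p=\infty$, no queue ever exceeds $3$.

(Part C: An uninformed controller) Let $z_i\in H$ be the net input accumulated over the first $i$ rounds. Then
$$z_{i+1}=z_i+(\xi_i+b\sigma_i)v_i,$$
where the scalar $\xi_i$ is determined by the actions in the choice slots. The sign $\sigma_i$ is revealed only after those slots, so it is independent of $(z_i,\xi_i,u_i,v_i)$. Now
$$z_{i+1}\cdot u_{i+1}=(z_i\cdot u_i)\cos\theta+\sigma_i(z_i\cdot v_i+\xi_i)\sin\theta+b\sin\theta.$$
The middle term has mean zero, whatever the controller does. We have $\sin\theta\ge\theta/2$ and $J\ge\ell/(8b)$. Also $\cos^i\theta\ge1-i\theta^2/2\ge1/2$ for $i<J$. Therefore
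$$\mathbb E\{\|z_J\|\}\ge\mathbb E\{z_J\cdot u_J\}=b\sin\theta\sum_{i<J}\cos^i\theta\ge\frac{b\sqrt J}4\ge\frac{\sqrt{\ell b}}{12}.$$

For $2bJ+1\le t\le\ell-b-1$, we have $q(t)\succeq z_J$ and $q(t)\succeq0$. The entries of $z_J$ sum to zero, so
$$\|q(t)\|_1\ge\|z_J\|_1/2\ge\|z_J\|/2.$$
There are at least $\ell/4$ such times. By Jensen's inequality, the hypothesis of Lemma 4 holds with
$$\gamma_\ell=\frac\ell4\Big(\frac{\sqrt{\ell b_\ell}}{24}\Big)^m.$$
The series $\sum_\ell\nu_\ell\gamma_\ell$ diverges by (20). Parts A and B show that every $P\in\mathcal P$ is admissible and has a $p$-stable policy. Lemma 4(b) completes the proof. ∎

## Appendix A – Proof of Lemma 2

We construct a potential that is close to $\|z\|^2$ and never increases along the sequence.

*Proof.* (Lemma 2) We may assume that $\mathcal U$ contains a nonzero vector. Let $\mathcal F$ be the finite family of subspaces spanned by subsets of $\mathcal U$, including $\{0\}$. Put
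$$U=\max_{u\in\mathcal U}\|u\|,\qquad\alpha=\min\{\operatorname{dist}(u,F):u\in\mathcal U,\ F\in\mathcal F,\ u\notin F\}>0.$$
Define $a_0=0$ and $a_{k+1}=a_k+\alpha^{-2}(2+U\sqrt{a_k})^2$, and set
$$\Phi(z)=\max_{F\in\mathcal F}\big[\operatorname{dist}(z,F)^2+h^2a_{\dim F}\big].$$
Then $\|z\|^2\le\Phi(z)\le\|z\|^2+h^2a_r$. So the lemma follows with $K^2=a_r$ once we show that $\Phi(z(t+1))\le\Phi(z(t))$.

Let $F$ attain the maximum at $z'=z(t+1)$, and let $k=\dim F$. Write $z'=z_F+z_\perp$, with $z_F\in F$ and $z_\perp\perp F$. Comparing $F$ with $\{0\}$ gives $\|z_F\|\le h\sqrt{a_k}$.

We claim that $u\cdot z_\perp\le0$ whenever $u\in\mathcal U$ and $u\cdot z'\le h$. This is clear if $u\in F$. Otherwise,
$$u\cdot z_\perp=u\cdot z'-u\cdot z_F\le h(1+U\sqrt{a_k}).\tag{21}$$
The subspace $F'=F+\mathbb Ru$ belongs to $\mathcal F$, and
$$\operatorname{dist}(z',F')^2=\|z_\perp\|^2-\frac{(u\cdot z_\perp)^2}{\operatorname{dist}(u,F)^2}.$$
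Comparing $F$ with $F'$ therefore gives
$$|u\cdot z_\perp|\ge\alpha h\sqrt{a_{k+1}-a_k}=h(2+U\sqrt{a_k}).$$
Together with (21), this forces $u\cdot z_\perp<0$ and proves the claim.

The hypothesis now implies $z_\perp\cdot(z'-z(t))\le0$. By convexity of the squared distance to $F$,
$$\operatorname{dist}(z(t),F)^2\ge\|z_\perp\|^2+2z_\perp\cdot(z(t)-z')\ge\operatorname{dist}(z',F)^2.$$
Hence $\Phi(z(t))\ge\Phi(z')$. ∎

## Appendix B – Proof of Lemma 4

We make many copies of each word and let the transition matrix permute the names of their states. A policy that knows the matrix can read the word from the current state. Any other policy keeps meeting copies that it has not seen before.

*Proof.* (Lemma 4) Choose integers $n_1<n_2<\cdots$ with
$$\sum_{k\le\ell\le n_k}\nu_\ell\gamma_\ell\ge k+1.\tag{22}$$
Put $M_\ell=\lceil n_\ell\,\ell^2(r\delta\ell)^m\rceil$. Call the elements of $\mathcal A_\ell=\mathcal W_\ell\times\{1,\dots,M_\ell\}$ *tracks*.

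The states are $s_1$, which is idle, and the triples $(\ell,t,a)$ with $\nu_\ell>0$, $1\le t<\ell$ and $a=(w,i)\in\mathcal A_\ell$. The state $(\ell,t,a)$ has mode $w_t$.

A *key* $\rho$ specifies, for each pair $(\ell,t)$, a permutation $\rho_{\ell,t}$ of $\mathcal A_\ell$ that preserves the letter in position $t$. The chain $P_\rho$ runs as follows. At $s_1$ it draws $\ell$ from $\nu$ and a uniform track $a\in\mathcal A_\ell$. It visits $(\ell,t,\rho_{\ell,t}(a))$ for $t=1,\dots,\ell-1$, and then returns to $s_1$.

Each state other than $s_1$ lies on exactly one such route. So $P_\rho$ is a Markov chain, it is irreducible and aperiodic, and (a) holds. Let $\mathcal P$ be the set of all $P_\rho$. These chains even have the same stationary distribution.

Fix a policy, and define
$$F_n(\rho)=\frac1{2n}\sum_{t<2n}\mathbb E_\rho\{\|q(t)\|_1^m\}.$$

*Claim 1. Fix the permutations for all lengths below $k$ arbitrarily. Some completion of the key has $F_{n_k}(\rho)\ge k/(2\overline T)$.*

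*Proof.* (Claim 1) Draw the remaining permutations independently and uniformly, and put $n=n_k$. Consider a cycle that starts at a time $\tau<n$. Condition on all earlier states, actions and tracks, and on the new length $\ell$, where $k\le\ell\le n$.

Fewer than $n$ tracks have been used, so the new track $a=(w,i)$ is unused with probability at least $1-n/M_\ell$. Given an unused track, the labels $\rho_{\ell,t}(a)$ are independent over $t$. Each is uniform on the labels that have letter $w_t$ in position $t$ and have not yet appeared there. At least $M_\ell$ labels have that letter, and fewer than $n$ have appeared.

Compare this with an ideal experiment, in which $w$ is uniform and each label is drawn independently and uniformly from all labels with the correct letter. The two joint laws of the word and the labels are within $\ell n/M_\ell$ in total variation. In the ideal experiment, a controller that sees only the letters can generate the labels itself. So the hypothesis of the lemma applies to the actions of the policy in that experiment.

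By monotonicity, the true backlog dominates the backlog that the same actions produce from empty queues. For the latter, the cycle sum of $\|q\|_1^m$ lies between $0$ and $\ell(r\delta\ell)^m$. Since $n\le n_\ell$, the conditional mean of the true cycle sum is at least
$$\gamma_\ell-\ell(r\delta\ell)^m\,\frac{\ell n}{M_\ell}\ge\gamma_\ell-1.$$

All these cycles lie within the first $2n$ slots. By Wald's identity, the expected number of cycles starting before time $n$ is at least $n/\overline T$. By (22), the mean of $F_n$ over the random key is therefore at least $k/(2\overline T)$. Some key does at least as badly as this mean. ∎

The keys form a countable product of finite sets, which is a compact metrizable space. Each $F_n$ is continuous on it. Indeed, if two keys agree on all lengths up to $L$, the two systems can be coupled to agree for $2n$ slots, except with probability at most $2n\Pr\{T>L\}$. The backlog during those slots is bounded by a constant.

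For each integer $C$, the set $\{\rho:\sup_nF_n(\rho)>C\}$ is therefore open, and it is dense by Claim 1. By Baire's theorem, some key lies in all of these sets. Each $F_n$ is finite, so this key has $\limsup_nF_n(\rho)=\infty$. This proves (b). ∎
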